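# Universality and Undecidability of Second-Order Consensus and Constant-Gain Multiagent Coordination Optimization on Switching Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiagent Coordination Optimization (MCO) is a particle swarm method whose agents are coupled by a second-order consensus protocol. Hui and Zhang asked when its convergence can be guaranteed on a dynamic digraph. For constant gains, we show that no algorithm answers this question. Given four unweighted digraphs, it is undecidable whether MCO with explicit fixed gains, applied to $f(x)=x^2$, converges under every schedule that uses each digraph infinitely often. The same holds for consensus of discrete-time double integrators, and boundedness of their disagreement under arbitrary switching among three digraphs is also undecidable. The digraphs have bounded out-degree and identical Laplacian spectra, and each alone gives exact consensus in four steps. With rational edge weights, undecidability holds for all rational gains $\eta>0$, $\mu\ge0$, $0\le\kappa<1$ with $\mu+\kappa>0$, where $\kappa>0$ in the case of MCO. The main tool is a simulation of any pair of rational matrices by three unweighted digraphs with suitable gains. It also shows that convergence under unrestricted switching is exactly as hard to decide as asymptotic stability of general switched linear systems.

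## I. Introduction

Particle Swarm Optimization (PSO) [1] minimizes a function by moving a population of agents through the search space. Each agent has a position and a velocity, and it accelerates toward good points found by the population. The update is simple, but its long-term behavior is hard to predict.

Multiagent Coordination Optimization (MCO) [2] adds communication. Each agent also matches its position and velocity with those of its neighbors in a digraph, as in the second-order consensus protocol of cooperative control [3]. Hui and Zhang [4], [5] allowed the digraph to change with time and asked whether convergence can always be guaranteed. They treated MCO as a switched linear system and proposed sufficient conditions involving Laplacian spectra, norms and kernels. The natural goal of this approach is an exact test.

For first-order averaging, such a test exists. The disagreement never grows, and Blondel and Olshevsky [6] showed that consensus under arbitrary switching among finitely many stochastic matrices is decidable; see also [7]. Unstructured switched systems behave differently. They have no semialgebraic stability criterion [8], and Blondel and Tsitsiklis [9] proved that their boundedness is undecidable, a result recently transferred to continuous time [10]. These negative results use freely chosen matrices. In a consensus network all agents obey the same law, and only the edges can be chosen. Time-varying coupling is known to be able to destroy second-order consensus [3], [11], but to our knowledge the decidability of this problem has not been determined.

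In this paper, we show that second-order networks are as hard as unstructured systems. From any pair of rational matrices we construct three unweighted digraphs and constant gains. The network reaches consensus under arbitrary switching exactly when the pair is asymptotically stable. Its disagreement stays bounded exactly when the products of the pair are bounded. A second construction, with weighted edges, gives the boundedness equivalence for all rational gains in the range stated in the abstract.

We deduce that boundedness is undecidable, and so is convergence under the schedules in which every digraph recurs. For convergence under unrestricted schedules we prove equivalence with the general stability problem, and make no further claim about its decidability. The main difficulty is that the schedule is not under our control. Delayed, repeated or misplaced digraphs must never produce more growth than the intended schedule, and this bound has to be exact.

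Section II collects facts about matrix products. Section III describes MCO and the simulating network. Section IV proves the main results, Section V gives a numerical illustration, and Section VI concludes.

## II. Mathematical Preliminaries

A digraph on $\{1,\dots,q\}$ has rational weights $a_{ij}\ge0$ with $a_{ii}=0$. Agent $j$ is a *neighbor* of $i$ if $a_{ij}>0$. The digraph is *unweighted* if all $a_{ij}\in\{0,1\}$. Its Laplacian is defined by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$.

A finite set $\Sigma$ of square matrices is *product bounded* if its finite products form a bounded set. It is *stable* if its products of length $k$ have norm at most $C\gamma^k$ for some $C$ and $0<\gamma<1$. Equivalently, its joint spectral radius is less than one [12]. The next two lemmas are standard.

**Lemma 2.1.** Let $\mathcal B$ be the invariant subspace of vectors $x$ with $\sup_P\|Px\|<\infty$, where $P$ ranges over the products of $\Sigma$.

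- *i)* If $\Sigma$ is product bounded, then in some norm all its members have operator norm at most $1$. If $\Sigma$ is stable, the bound can be made less than $1$.
- *ii)* If $\Sigma$ is not stable, some trajectory does not tend to zero.
- *iii)* If $\Sigma$ is not product bounded, then $\mathcal B$ is a proper subspace. For every $x\notin\mathcal B$ there are products $P$ with $Px\notin\mathcal B$ and $\|Px\|$ arbitrarily large.

*Proof.* *i)* Use $\sup_P\gamma^{-\mathrm{length}(P)}\|Px\|$, including the empty product, with $\gamma=1$ in the first case.

*ii)* Suppose all trajectories tend to zero. By König's lemma, every matrix sequence has an initial product of uniformly bounded length and of norm at most $1/2$. This gives stability.

*iii)* The products are uniformly bounded on $\mathcal B$, as one sees on a basis. Hence $\mathcal B$ is proper. Take a finite trajectory from $x$ with a very large endpoint. The norm of the endpoint is at most a constant times the norm of the last point outside $\mathcal B$, so that point is also large. ∎

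**Lemma 2.2.** From $B_1,\dots,B_m$ one can construct a pair of matrices, using only their entries and $0,1$, that is stable (respectively, product bounded) if and only if $\{B_1,\dots,B_m\}$ is.

*Proof.* On block vectors put
$$A_1(x_1,\dots,x_m)=\Big(\sum_iB_ix_i,0,\dots,0\Big),\qquad A_2(x_1,\dots,x_m)=(0,x_1,\dots,x_{m-1}).$$
Then $A_2^m=0$, the range of $A_1$ lies in the first block, and $A_1A_2^{i-1}$ acts on that block as $B_i$. ∎

We call a decision problem *strongly undecidable* if neither its positive nor its negative instances are recursively enumerable.

An instance of Post's correspondence problem is a finite list of pairs $(\alpha_a,\beta_a)$ of nonempty words over $\{1,2\}$. A solution is a nonempty index sequence $w$ whose concatenations $\alpha_w$ and $\beta_w$ agree. Existence of a finite solution is undecidable [13], and so is existence of an infinite solution [14]. The instances having a finite solution are recursively enumerable. By König's lemma, so are the instances having no infinite solution.

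The next lemma adapts the rank-one reset of [9] and the use of infinite solutions in [15]. We give the proof because we need dyadic entries.

**Lemma 2.3.** Product boundedness of pairs of matrices over $\mathbb Z[1/2]$ is strongly undecidable.

*Proof.* Let $[\alpha]$ be the number with base-four expansion $0.\alpha$, and put
$$F_a=\begin{bmatrix}4^{-|\alpha_a|}&0&[\alpha_a]\\0&4^{-|\beta_a|}&[\beta_a]\\0&0&1\end{bmatrix},\qquad c=\mathbf e_3\otimes \mathbf e_3-(\mathbf e_1-\mathbf e_2)\otimes(\mathbf e_1-\mathbf e_2).$$
A product $F_w$ has the same form with $\alpha_w,\beta_w$, so these products are bounded. If $F_wx=(s,s',1)$, then $c^{\rm T}(F_w\otimes F_w)(x\otimes x)=1-(s-s')^2$.

*Finite solutions.* Let $l$ be the largest length of a word in the list. Put
$$M_a=(F_a\otimes F_a)\oplus16^{-l}\oplus0,\qquad v=(\mathbf e_3\otimes\mathbf e_3,1,1),\qquad u=(c,1,-1).$$
The number $g(w)=u^{\rm T}M_wv$ equals $1$ for the empty word. Otherwise
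$$g(w)=1-([\alpha_w]-[\beta_w])^2+16^{-l|w|}.$$
The difference $[\alpha_w]-[\beta_w]$ is an integer multiple of $4^{-l|w|}$. Hence $g(w)>1$ for solutions, and $0<g(w)\le1$ for other words. Thus $\{M_a\}\cup\{vu^{\rm T}\}$ is product bounded if and only if there is no finite solution.

*Infinite solutions.* Now put $x=(0,3/4,1)$, $v=x\otimes x$, and
$$g(w)=c^{\rm T}(F_w\otimes F_w)v=1-([\alpha_w]-[\beta_w3])^2\in(0,1).$$
Prefixes of an infinite solution give $g(w)\to1$. Conversely, if $g(w_k)\to1$, then $|w_k|\to\infty$, and a letterwise limit of a subsequence is an infinite solution.

Consider the maps $(F_a\otimes F_a)\oplus1$ and the reset $(y,s)\mapsto(vc^{\rm T}y,\ s+c^{\rm T}y)$. The first component always stays bounded. Successive resets add to $s$ a common multiple of $1,\ g(w_1),\ g(w_1)g(w_2),\dots$. This set is therefore product bounded if and only if $\sup g<1$, that is, if and only if there is no infinite solution.

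Lemma 2.2 converts both sets into pairs. ∎

## III. Multiagent Coordination Optimization Algorithm

### A. MCO with Dynamic Graph Topology

Fix a finite family of digraphs on the same $q$ nodes. A *schedule* $\sigma$ selects a member $\mathcal G_{\sigma(t)}$ at each time $t\ge0$. It is *recurrent* if it selects every member infinitely often. For $f:\mathbb R^n\to\mathbb R$, the MCO iteration of [4] is
$$v_i(t+1)=v_i(t)+\sum_ja_{ij}(t)\big[\eta(v_j(t)-v_i(t))+\mu(x_j(t)-x_i(t))\big]+\kappa(p(t)-x_i(t)),\tag{1}$$
$$x_i(t+1)=x_i(t)+v_i(t+1),\tag{2}$$
$$p(t+1)=\begin{cases}x_{\min}(t),&f(x_{\min}(t))<f(p(t)),\\ p(t)+\kappa(x_{\min}(t)-p(t)),&\text{otherwise.}\end{cases}\tag{3}$$
Here $x_{\min}(t)$ is a current position with the least value of $f$. MCO *converges* if all $x_i(t)$, $v_i(t)$ and $p(t)$ have limits. The gains are random in [4] and constant in this paper. For $\kappa=0$, (1)–(2) is the second-order consensus protocol.

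Define the *disagreement* by
$$\Delta(t)=\max_{i,j}\big(\|x_i(t)-x_j(t)\|+\|v_i(t)-v_j(t)\|\big).$$
Put $x_i(-1)=x_i(0)-v_i(0)$ and $e=(x_i-x_1)_{i\ge2}$. Then
$$e(t+1)-(2-\kappa)e(t)+e(t-1)=-\Lambda_{\sigma(t)}\big[(\eta+\mu)e(t)-\eta e(t-1)\big],\tag{4}$$
where $\Lambda_{ij}=L_{ij}-L_{1j}$. This equation is independent of $p$ and $f$, and it acts on each of the $n$ coordinates separately. We may therefore take $n=1$ when studying $\Delta$.

**Definition 3.1.** A family of digraphs

- has *consensus* if $\Delta(t)\to0$ for all initial states and schedules;
- has *recurrent consensus* if $\Delta(t)\to0$ for all initial states and recurrent schedules;
- is *bounded* if $\sup_t\Delta(t)<\infty$ for all initial states and schedules.

**Lemma 3.1.** Let $0<\kappa<1$ and $\eta,\mu\ge0$, and consider a trajectory of (1)–(3).

- *i)* If MCO converges, then $\Delta(t)\to0$.
- *ii)* If $\sum_t\Delta(t)<\infty$, then MCO converges.
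- *iii)* Let $n=1$ and $f(x)=x^2$. Suppose that, for all large $t$, agent 1 has the same position and velocity as each of its neighbors. If $\Delta(t)\to0$, then MCO converges.

*Proof.* *i)* By (2), the velocities tend to zero. Take limits in (1) along the uses of a digraph that occurs infinitely often. In each coordinate this gives $(\mu L+\kappa I)(x-p\mathbf 1)=0$. The matrix is strictly diagonally dominant, so $x=p\mathbf 1$.

*ii)* Put $v=v_1$ and $s=x_1-p-v_1$, and let a prime denote the next value. With $\gamma\in\{\kappa,1\}$ determined by the branch of (3),
$$s'=(1-\gamma)(s+v)+O(\Delta),\qquad v'=(1-\kappa)v-\kappa s+O(\Delta).$$
Let $V^2=\|v\|_2^2+\frac{\kappa}{1-\kappa}\|s\|_2^2$. The identity
$$\|(1-\kappa)v-\kappa s\|_2^2+\kappa(1-\kappa)\|s+v\|_2^2=(1-\kappa)V^2$$
gives
$$V'\le\sqrt{1-\kappa}\,V+O(\Delta).\tag{5}$$
Hence $V$ is summable. It follows that $x_1$ converges, $v_1\to0$ and $p-x_1\to0$. The other agents have the same limits.

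*iii)* Put $Y=p+v_1$. By (5), the largest distance $\varepsilon(t)$ from $Y(t)$ to the points $x_i(t)$ and $p(t)$ tends to zero. For large $t$,
$$Y'-Y=\kappa(x_{\min}-x_1)+(1-\kappa)(x_{\min}-p)\,\mathbf 1\{f(x_{\min})<f(p)\}.$$
Thus $|Y'-Y|\le2\varepsilon$. If $Y>\varepsilon$, then $p$ and all positions are positive, and both terms on the right are nonpositive. The case $Y<-\varepsilon$ is symmetric.

It follows that $|Y'|\le\max\{|Y|,3\varepsilon\}$, so $\limsup|Y|\le\liminf|Y|$. Since $|Y|$ converges and the increments of $Y$ vanish, $Y$ converges. Hence MCO converges. ∎

**Remark 3.1.** The main theorem of [4] assumes that the transition matrices have Euclidean norm at most one. This cannot hold for a positive step size $h$. Indeed, the state $x_i=p=0$, $v_i=v\ne0$ is mapped to $x_i=hv$, $p=0$, $v_i=v$, which has larger norm. We do not use that theorem.

### B. Network Realization of a Matrix Pair

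Write $b=2-\kappa$, and assume:

- **H1)** $\kappa\in[0,1/4]$ is rational, so that $7/4\le b\le2$.
- **H2)** $D$ and $d$ are positive integers, $2\mid D$, $4\mid d$, and $d/(2bD)$ is an integer.
- **H3)** $\eta=1/d$ and $\mu=(1-\kappa)/d$.

For an agent with exactly $d$ neighbors in an unweighted digraph, (1)–(2) becomes
$$x_i(t+1)=\frac1d\sum_{j\text{ neighbor of }i}\big(bx_j(t)-x_j(t-1)\big)+\kappa p(t).\tag{6}$$

**Core and cells.** The *core* consists of $d$ agents, including agent 1. In every digraph, the neighbors of a core agent are the other core agents. Counting an agent as its own neighbor does not change (1). So (6) holds for core agents with the sum taken over the whole core.

The remaining agents are divided into *cells* of $d$ agents. In each digraph, the members of a cell have the same $d$ neighbors. By (6), positions agree within the core and within each cell for $t\ge1$.

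Let $W$ have entries in $\frac1d\mathbb Z_{\ge0}$, zero diagonal and row sums at most one. We realize $W$ by giving cell $i$ exactly $dW_{ij}$ neighbors in cell $j$, and taking its remaining neighbors from the core. Let $z(t)$ be the vector of cell positions at time $t+1$, measured from the core. Then
$$z(t)=W_{\sigma(t)}\big(bz(t-1)-z(t-2)\big),\qquad t\ge2.\tag{7}$$
If initial states agree within the core and within each cell, then (7) holds from $t=0$, and $z(-1),z(-2)$ can be prescribed freely.

**Stages.** We now specify $W_0,W_1,W_2,W_3$, calling their indices *symbols*. Cells are grouped into *layers*. Each layer is *active* on certain symbols, and its rows vanish on all other symbols. No layer is active on $0$, so $W_0=0$. A layer *reads* another through a matrix if that matrix is the corresponding block of $W_a$ for its active symbols $a$.

Call a rectangular matrix *elementary* if its entries lie in $\frac1D\mathbb Z_{\ge0}$ and its row sums are at most $2$. Let $S(u',u'')=(u'',u')$ on $\mathbb R^{2r}$. A *stage* has an input layer, a middle layer and an output layer, and is of one of three kinds.

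| Stage | Middle layer | Output layer |
|---|---|---|
| Relay with elementary matrix $E$ | Active on 1; reads the input through $E/(2b)$ | Active on 3; reads the middle through $I$ |
| Selector | Active on 1 and 2; reads the input through $[I\ \ 0]/(2b)$ and $[0\ \ I]/(2b)$, respectively | Active on 3; reads the middle through $I$ |
| Filter | Active on 1; reads the input through $I/b$ | Active on 2; reads the middle through $3I/(4b)$ and the input through $S/4$ |

By H1 and H2, all these weights are realizable.

**The ring.** Let $A_1,A_2$ be $r\times r$ matrices over $\mathbb Z[1/D]$. Write $A=A^+-A^-$ for the entrywise positive and negative parts, and put $|A|=A^++A^-$. Define
$$\hat A_a=\begin{bmatrix}A_a^+&A_a^-\\A_a^-&A_a^+\end{bmatrix},\qquad \hat A=\begin{bmatrix}\hat A_1\\\hat A_2\end{bmatrix}.$$
This is the usual lifting of a signed network; see, for example, [16]. The *odd part* of $u=(u',u'')$ is $u^{\rm o}=u'-u''$, and its *even part* is $u^{\rm e}=u'+u''$. The matrix $\hat A_a$ acts on them as $A_a$ and $|A_a|$, respectively. The filters will remove the unwanted growth of the even part.

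The matrix $\hat A$ is a product $E_k\cdots E_1$ of elementary matrices with $k\ge1$. To see this, first extract factors $2I$ until all row sums are at most one. If $D^j$ is then a common denominator, each output is the mean of $D^j$ items, each an input or zero. Averaging in groups of $D$ takes $j$ elementary steps.

Choose $N\ge1$ with
$$(13/14)^N\max_a\|A_a\|_\infty\le1/2.\tag{8}$$
Connect the following stages in a ring, with the output layer of each serving as the input layer of the next:

1. relays with matrices $E_1,\dots,E_k$;
2. one selector;
3. $N$ copies of a filter followed by a relay with matrix $I$.

The input of the first relay, which is also the output of the last, is the *base layer*. This defines unweighted digraphs $\mathcal G_0,\dots,\mathcal G_3$.

## IV. Convergence Analysis

Fix a schedule, and let $J(t)$ count the occurrences of symbol $0$ up to time $t$. Put $\vartheta(t)=b$ if $\sigma(t)=0$, and $\vartheta(t)=1$ otherwise. Define
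$$(Tu)(t)=bu(t-1)-\vartheta(t-1)u(t-2).$$
Since $W_0=0$, the rescaled state $\tilde z(t)=b^{J(t)}z(t)$ satisfies
$$\tilde z(t)=W_{\sigma(t)}(T\tilde z)(t).\tag{9}$$

For a set $K$ of symbols, let $\chi_K(t)$ be the indicator of $\sigma(t)\in K$. A signal $u$ is *supported on* $K$ if $u=\chi_Ku$. For any norm, put
$$|u|_t=\max\Big\{\|u(t)\|,\ \frac1b\|(Tu)(t+1)\|\Big\},\qquad m_t(u)=\max_{t-5\le s<t}|u|_s.$$
The next two lemmas hold for every schedule and every norm. The freedom in the norm matters because the norm supplied by Lemma 2.1 is not known in advance.

**Lemma 4.1.** Let $K\subseteq\{1,2\}$, and let $u$ be supported on a set disjoint from $K$. Let $\|B(t)\|\le\gamma$, and put
$$u_1=\frac1{2b}\chi_KB\,Tu,\qquad u_2=\chi_{\{3\}}Tu_1.$$
Then $|u_2|_t\le\gamma\, m_t(u)$.

*Proof.* By homogeneity, assume $\gamma=1$ and $m_t(u)\le1$. For $t-3\le s<t$ we have $\|u_1(s)\|\le1/2$. If $u_1(s-1)\ne0$, then $u(s-1)=0$ and $\vartheta(s-1)=1$. Hence
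$$u_1(s-1)\ne0\quad\Longrightarrow\quad\|u_1(s)\|\le\frac1{2b}.\tag{10}$$

Let $s\in\{t-2,t-1\}$. If at most one of $u_1(s)$ and $u_1(s-1)$ is nonzero, then $\|(Tu_1)(s+1)\|\le b/2\le1$. If both are nonzero, then $\vartheta(s)=1$, and (10) gives the bound $1/2+1/2$. Thus $u_2(t)$ and $u_2(t-1)$ have norm at most $1$.

If either of these two values vanishes, then $\|(Tu_2)(t+1)\|\le b$. Otherwise $\sigma(t)=\sigma(t-1)=3$, so $u_1(t-1)=0$ and
$$(Tu_2)(t+1)=-2b\,u_1(t-2)+\vartheta(t-2)u_1(t-3).$$
Each term alone has norm at most $b$. If both are nonzero, then $\vartheta(t-2)=1$, and (10) bounds the sum by $3/2\le b$. ∎

**Lemma 4.2.** Let $u$ be supported on $\{3\}$, let $\epsilon=\pm1$, and put
$$u_1=\frac1b\chi_{\{1\}}Tu,\qquad u_2=\chi_{\{2\}}\Big(\frac3{4b}Tu_1+\frac\epsilon4Tu\Big).$$
Then $|u_2|_t\le m_t(u)$ if $\epsilon=-1$, and $|u_2|_t\le\frac{13}{14}m_t(u)$ if $\epsilon=1$.

*Proof.* Assume $m_t(u)\le1$. For $t-3\le s<t$ we have $\|u_1(s)\|\le1$, and $\|u_1(s)\|\le1/b$ if $\sigma(s-1)=1$. Let $\tau\in\{t-1,t\}$ satisfy $\sigma(\tau)=2$.

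*Case 1.* $\sigma(\tau-1)=1$ and $\sigma(\tau-2)=3$. Put $y=(Tu)(\tau-1)$, so that $\|y\|\le b$. Then
$$u_2(\tau)=\frac3{4b}y-\frac\epsilon4u(\tau-2),$$
which has norm at most $1$. For $\epsilon=1$, substitute $u(\tau-2)=(y+u(\tau-3))/b$. This improves the bound to $\frac12+\frac1{4b}\le\frac9{14}$.

*Case 2.* $\sigma(\tau-1)=1$ and $\sigma(\tau-2)\ne3$. Then $(Tu)(\tau)=0$ and $\|(Tu_1)(\tau)\|\le\max\{b,2\}=2$. Hence $\|u_2(\tau)\|\le\frac3{2b}\le\frac67$.

*Case 3.* $\sigma(\tau-1)=3$. Then $(Tu_1)(\tau)=-u_1(\tau-2)$, so $\|u_2(\tau)\|\le\frac3{4b}+\frac b4\le\frac78$.

*Case 4.* $\sigma(\tau-1)\in\{0,2\}$. Both $u$ and $u_1$ vanish at $\tau-1$, and at most one of them is nonzero at $\tau-2$. Hence $\|u_2(\tau)\|\le\frac3{4b}\vartheta(\tau-1)\le\frac34$.

Thus $u_2(t)$ and $u_2(t-1)$ have norm at most $g$, where $g=1$ for $\epsilon=-1$ and $g=7/8$ for $\epsilon=1$. If either vanishes, then $\|(Tu_2)(t+1)\|\le bg$. Otherwise $\sigma(t)=\sigma(t-1)=2$, and Case 4 gives
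$$\|(Tu_2)(t+1)\|\le\tfrac34+g.$$
The right side is $7/4\le b$ for $\epsilon=-1$, and $13/8\le13b/14$ for $\epsilon=1$. ∎

We next show that the bounds for the odd part are attained. Return to the unscaled equation (7). The input layer of a stage *holds the pulse $\xi$ at time $s$* if $z(s)$ equals $\xi$ on that layer and vanishes elsewhere, and $z(s-1)$ vanishes outside the middle layer of the preceding stage.

**Lemma 4.3.** Suppose the base layer holds a pulse $\xi$, and let $a\in\{1,2\}$. There is a word over $\{1,2,3\}$, containing all three symbols, after which the base layer holds a pulse with odd part $\pm A_a\xi^{\rm o}$. There is also a word containing all four symbols that gives $\pm\frac12A_a\xi^{\rm o}$.

*Proof.* Suppose the input of some stage holds a pulse $\zeta$ at time $s$. In each case below, the first symbol does not activate that input layer. Since this layer is the only reader of the preceding middle layer, $z(s-1)$ has no further effect.

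For a relay, apply $1,1,3$. The middle layer takes the values $E\zeta/2$ and $-E\zeta/(2b)$. The output then holds the pulse $-E\zeta$. Applying $1,0,3$ instead gives $-E\zeta/2$.

For the selector, $a,a,3$ gives minus the $a$th block of $\zeta$.

For a filter, $1,2$ gives the pulse $(3\zeta-S\zeta)/4$, whose odd part is $\zeta^{\rm o}$.

Concatenate these words around the ring. For the last assertion, use $1,0,3$ in the first relay.&nbsp;∎

We can now prove the simulation theorem.

**Theorem 4.1.** Assume H1–H3. From any pair $\Sigma=\{A_1,A_2\}$ of $r\times r$ matrices over $\mathbb Z[1/D]$, one can compute unweighted digraphs $\mathcal G_0,\dots,\mathcal G_3$ such that:

- **C1)** Every agent has at most $d$ neighbors, and every Laplacian has characteristic polynomial $\lambda(\lambda-d)^{q-1}$. Under each constant schedule, $\Delta(t)=0$ for $t\ge4$.
- **C2)** $\{\mathcal G_1,\mathcal G_2,\mathcal G_3\}$ has consensus if and only if $\Sigma$ is stable.
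- **C3)** $\{\mathcal G_1,\mathcal G_2,\mathcal G_3\}$ is bounded if and only if $\Sigma$ is product bounded.
- **C4)** $\{\mathcal G_0,\dots,\mathcal G_3\}$ has recurrent consensus if and only if $\Sigma$ is product bounded.

*Proof.* Use the digraphs of Section III-B. In each of them, an inactive layer has neighbors only in the core. An active layer has neighbors only in the core and in inactive layers. The Laplacian is therefore block triangular, with diagonal blocks $dI_d-\mathbf 1\mathbf 1^{\rm T}$, $dI$ and $dI$.

Under a constant schedule, (6) shows that the core and the inactive layers have a common position for $t\ge1$. The active layers share it for $t\ge3$, and all velocities agree for $t\ge4$. This proves C1.

*Upper bounds.* Suppose $\|A_a\|\le\gamma\le1$ for $a=1,2$ in some norm. Let $u$ be the restriction of $\tilde z$ to the base layer. Constant matrices commute with the scalar operator
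$$R=\frac1{2b}\chi_{\{3\}}T\chi_{\{1\}}T.$$
Hence, after a fixed initial period, the first $k$ relays produce the output $\hat A R^ku$. When $\sigma(t)\in\{1,2\}$, the middle layer of the selector therefore equals
$$\frac1{2b}\hat A_{\sigma(t)}(TR^ku)(t).$$

Apply Lemma 4.1 with $B=I$ to each factor $R$. Apply it to the selector with $B(t)=A_{\sigma(t)}$ on the odd part. On the even part, use $B(t)=|A_{\sigma(t)}|$ and the maximum norm.

The swap $S$ acts as $-1$ on the odd part and as $1$ on the even part. So Lemma 4.2 applies to each filter, and Lemma 4.1 applies to the relay after it. By (8), there is a constant $\ell$ such that, for all large $t$,
$$|u^{\rm o}|_t\le\gamma\max_{t-\ell\le s<t}|u^{\rm o}|_s,\qquad |u^{\rm e}|_t\le\frac12\max_{t-\ell\le s<t}|u^{\rm e}|_s.$$
Every other layer is a linear function, with bounded coefficients, of boundedly many past values of $u$. Undoing the rescaling gives
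$$\Delta(t)\le C\,\max\{\gamma,\tfrac12\}^{t/\ell}\,b^{-J(t)},\tag{11}$$
where $C$ depends on the network and the initial state. By Lemma 2.1 *i)*, this proves the "if" parts of C2–C4.

*Lower bounds.* Start with a pulse in the base layer. By Lemma 4.3, every trajectory of $\Sigma$ is reproduced up to sign, along a subsequence of times, by a schedule over $\{1,2,3\}$. Parts *ii)* and *iii)* of Lemma 2.1 give the "only if" parts of C2 and C3.

Finally, suppose $\Sigma$ is not product bounded. Repeated use of Lemma 2.1 *iii)* gives a vector $x$ and nonempty products $P_j$ with
$$2^{-j}\|P_j\cdots P_1x\|\to\infty.$$
Realize one factor of each $P_j$ by the four-symbol word of Lemma 4.3, and the other factors by the three-symbol word. The resulting schedule is recurrent, and $\Delta$ is unbounded. This completes C4. ∎

With weighted edges, the last two equivalences hold without H1–H3.

**Theorem 4.2.** Let $\eta>0$, $\mu\ge0$ and $0\le\kappa<1$ be rational, with $\mu+\kappa>0$. From any pair $\Sigma$ of rational $r\times r$ matrices, one can compute weighted digraphs $\mathcal G_0,\dots,\mathcal G_3$ on $4r+1$ nodes that satisfy C3 and C4. One may require either that agent 1 has no neighbors and is a neighbor of every other agent, or that all four digraphs are strongly connected.

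*Proof.* *Step 1: the scalar mode.* Let $M(\lambda)$ be the $2\times2$ transition matrix of (4) with $\Lambda=\lambda$. Its characteristic polynomial is
$$\phi_\lambda(z)=z^2-(2-\kappa-(\eta+\mu)\lambda)z+1-\eta\lambda.$$
Put $\lambda_*=(4-\kappa)/(2\eta+\mu)$. Then
$$0<\eta\lambda_*<2,\qquad\phi_\lambda(1)=\kappa+\mu\lambda,\qquad\phi_\lambda(-1)=(2\eta+\mu)(\lambda_*-\lambda).$$
Hence both roots lie in the open unit disk for $0<\lambda<\lambda_*$. At $\lambda_*$, the roots are $-1$ and $\eta\lambda_*-1\in(-1,1)$. For small $\delta>0$, the roots at $\lambda_0=\lambda_*-\delta$ are therefore real numbers $-\rho_1,-\rho_2$ with $|\rho_2|<\rho_1<1$.

*Step 2: the digraphs.* Define idempotent matrices on $\mathbb R^{2r}$ by
$$C_0=0,\qquad C_a(x,y)=(x,A_ax)\quad(a=1,2),\qquad C_3(x,y)=(y,y).$$
They are product bounded if and only if $\Sigma$ is. One direction follows by using the norm $\max\{\|x\|,\|y\|\}$ with Lemma 2.1 *i)*. The other follows from $C_3C_a(x,y)=(A_ax,A_ax)$.

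Put $c=\lambda_*/4-\delta/2$. In $\mathcal G_a$, give the $4r$ agents other than agent 1 the mutual weights
$$\begin{bmatrix}\delta C_a^-&cI+\delta C_a^+\\cI+\delta C_a^+&\delta C_a^-\end{bmatrix}.$$
This matrix has zero diagonal. Add edges to agent 1 so that each of these agents has total weight $c+\lambda_*/2$. For small $\delta$, both $c$ and the added weights are positive.

The matrix $\Lambda_a$ acts on the odd and even parts of $e$ as
$$\lambda_0I+\delta C_a\qquad\text{and}\qquad\tfrac12\lambda_*I-\delta|C_a|,$$
respectively. For small $\delta$, a strict quadratic Lyapunov function for $M(\lambda_*/2)$ shows that the even part decays exponentially under every schedule.

To obtain strong connectivity, give agent 1 an edge of weight $\delta$ to every other agent. This adds $\delta\mathbf 1\mathbf 1^{\rm T}$ to $\Lambda_a$. It leaves the odd part unchanged and perturbs the even part by $O(\delta)$. In either version, only the odd part remains to be studied.

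*Step 3: the upper bound.* Suppose $\|C_a\|\le1$ for all $a$ in some norm. Put $\hat e(t)=(-1)^te^{\rm o}(t)$ and $y(t)=(\eta+\mu)\hat e(t)+\eta\hat e(t-1)$. Equation (4) becomes
$$\hat e(t+1)-(\rho_1+\rho_2)\hat e(t)+\rho_1\rho_2\hat e(t-1)=\delta C_{\sigma(t)}y(t).\tag{12}$$
With $\omega_j=(\rho_1^j-\rho_2^j)/(\rho_1-\rho_2)$, this gives
$$y(t)=g(t)+\sum_{0\le s<t}h_{t-s}C_{\sigma(s)}y(s),\qquad h_j=\delta\big((\eta+\mu)\omega_j+\eta\omega_{j-1}\big),$$
where $g$ decays exponentially. All $h_j$ with $j\ge1$ are positive, and
$$\sum_{j\ge1}h_j=\frac{\delta(2\eta+\mu)}{\phi_{\lambda_0}(-1)}=1.$$
Put $H_j=\sum_{i\ge j}h_i$. Since $h_j/\rho_1^j$ has a positive limit, there is $\beta>0$ with $h_j\ge\beta H_j$ for all $j\ge1$.

Let $\nu(s)=\|C_{\sigma(s)}y(s)\|$, and define
$$U(t)=\sum_{0\le s<t}h_{t-s}\nu(s),\qquad V(t)=\sum_{0\le s<t}H_{t-s}\nu(s).$$
Then $\beta V\le U\le V$, $\nu\le\|y\|\le U+\|g\|$, and
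$$V(t+1)=V(t)-U(t)+\nu(t).$$
Thus $V(t+1)\le V(t)+\|g(t)\|$ always, and $V(t+1)\le(1-\beta)V(t)$ when $\sigma(t)=0$.

It follows that $V$ and $y$ are bounded, and that they tend to zero if symbol $0$ recurs. The left side of (12) is a stable recursion, so the same holds for $\hat e$.

*Step 4: the lower bound.* Suppose $\{C_1,C_2,C_3\}$ is not product bounded, and let $\mathcal B$ be its subspace from Lemma 2.1. The transition matrices of the odd part are
$$M_a=(I-C_a)\otimes M(\lambda_0)+C_a\otimes M(\lambda_*).$$
Let $\pi$ and $\psi$ be rational right and left eigenvectors of $M(\lambda_*)$ for $-1$, with $\psi^{\rm T}\pi=1$. Since $C_a$ is idempotent,
$$M_a^{2j}\to C_a\otimes\pi\psi^{\rm T}\qquad(j\to\infty).$$

Put $\Psi=I\otimes\psi^{\rm T}$ and $Q=\Psi M_0M_1M_2M_3(I\otimes\pi)$. Then $Q\to I$ as $\delta\to0$, so $Q$ is invertible for small $\delta$. It is a polynomial in the $C_a$, so $Q\mathcal B=\mathcal B$.

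Take a state $Z$ with $\Psi Z\notin\mathcal B$. By Lemma 2.1 *iii)*, choose a nonempty product $P$ of $C_1,C_2,C_3$ such that $P\Psi Z$ lies outside $\mathcal B$ and is as large as desired. Hold the digraph of each factor of $P$ for a long even time, and then apply the symbols $3,2,1,0$.

The new value of $\Psi Z$ can be made arbitrarily close to $QP\Psi Z$. It is therefore as large as desired and lies outside the closed set $\mathcal B$. Repeating the procedure gives an unbounded trajectory under a recurrent schedule. Omitting the four final symbols each time gives one under a schedule over $\{1,2,3\}$.

Each smallness condition on $\delta$ can be checked exactly for rational $\delta$. Repeated halving therefore finds a suitable value. ∎

We now obtain the main result.

**Theorem 4.3.** Fix one of the following settings.

- **S1)** $(\eta,\mu,\kappa)$ is $(\frac18,\frac18,0)$ or $(\frac1{28},\frac3{112},\frac14)$. The inputs are unweighted digraphs satisfying C1 with $d=8$ or $d=28$, respectively.
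- **S2)** The gains are any fixed rationals with $\eta>0$, $\mu\ge0$, $0\le\kappa<1$ and $\mu+\kappa>0$. The inputs are digraphs with rational weights.

Then each of the following problems is strongly undecidable.

- *i)* Is a given family of three digraphs bounded?
- *ii)* Does a given family of four digraphs have recurrent consensus?
- *iii)* For $\kappa>0$: given four digraphs, does MCO for $f(x)=x^2$ on $\mathbb R$ converge for every initial state and every recurrent schedule?

In S2, problems *i)* and *ii)* remain strongly undecidable when every digraph is strongly connected.

*Proof.* Both triples in S1 satisfy H1–H3 with $D=2$. Parts *i)* and *ii)* follow from Lemma 2.3 together with Theorems 4.1 and 4.2.

For *iii)*, use the construction of Theorem 4.1, or the version of Theorem 4.2 in which agent 1 has no neighbors. In both, agent 1 agrees with all its neighbors for $t\ge2$. By parts *i)* and *iii)* of Lemma 3.1, a trajectory converges if and only if $\Delta(t)\to0$. So *iii)* and *ii)* have the same answer on these instances. ∎

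**Corollary 4.1.** Fix a rational $\kappa\in[0,1/4]$. Each of the following problems is many-one reducible to the other.

- *i)* Is a given finite set of rational matrices stable?
- *ii)* Given a positive integer $d$ and three unweighted digraphs, does the family have consensus for $\eta=1/d$ and $\mu=(1-\kappa)/d$?

If $\kappa>0$, then for any fixed objective $f$, consensus in *ii)* may be replaced by convergence of MCO for all initial states and all schedules.

*Proof.* Reduce the matrix set to a pair by Lemma 2.2. Choose an even common denominator $D$, choose $d$ as in H2, and apply C2.

Conversely, Lemma 2.1 *ii)* shows that consensus is equivalent to stability of the rational transition matrices of (4). In that case $\Delta$ decays exponentially. Parts *i)* and *ii)* of Lemma 3.1 give the last assertion. ∎

The *overshoot* of a family is the supremum of $\Delta(t)/\Delta(0)$ over all times, schedules and initial states with $\Delta(0)>0$. The corresponding quantity for first-order averaging is $1$.

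**Corollary 4.2.** Fix either gain triple in S1. Let $\Gamma(q)$ be the largest finite overshoot of a family of three unweighted digraphs on $q$ nodes, with $\Gamma(q)=1$ if there is no such family. No computable function bounds $\Gamma$ from above.

*Proof.* By Lemma 2.1 *iii)*, a family is bounded if and only if its overshoot is finite. Suppose $\Gamma$ had a computable bound. We could then enumerate the unbounded families by searching for a finite schedule and a rational initial state that exceed it. This contradicts Theorem 4.3 *i)*.&nbsp;∎

**Remark 4.1.** For each property in Theorem 4.3, every sound class of finite, mechanically checkable certificates misses some positive instance. This applies to spectral conditions, rank conditions, linear matrix inequalities and semialgebraic Lyapunov functions. The same is true of certificates of failure.

## V. Numerical Illustration

The relay mechanism is visible with three agents. Take $\eta=\mu=1$ and $\kappa=0$, and let agent 1 rest at the origin with no neighbors. In $\mathcal P$, agent 2 has neighbor 1 and agent 3 has neighbor 2. In $\mathcal P'$, the roles of agents 2 and 3 are exchanged. Each digraph alone gives consensus in four steps.

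Start with $x_2=v_2=1$ and $x_3=v_3=0$, and repeat the schedule $\mathcal P,\mathcal P,\mathcal P'$. Equation (6) with $d=1$ gives the following exact values.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $x_2(t)$ | 1 | 0 | 0 | −4 | 0 | 0 | 16 |
| $x_3(t)$ | 0 | 2 | −1 | 0 | −8 | 4 | 0 |

Each period multiplies the pulse by $-2b=-4$. Lemma 4.1 says that no schedule extracts more gain from a relay, which explains the normalization by $2b$ in Section III-B.

## VI. Conclusion

Networks of identical second-order agents reproduce the stability and boundedness problems of arbitrary rational switched linear systems. Three unweighted digraphs with suitable constant gains suffice, even though each alone gives consensus in four steps. Consequently, boundedness of the disagreement, recurrent consensus, and convergence of constant-gain MCO under recurrent schedules have no algorithmic test. Exact criteria must use further restrictions on the network or the schedule. The cases of two digraphs, undirected graphs, continuous-time agents and continuously distributed random gains are not settled here.
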